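# Memory Capacity of High-Dimensional Oscillator Networks with a Standard Hebb Learning Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase oscillators coupled by a standard Hebb rule are predicted to store slightly more patterns than Cook's model, but to retrieve them less accurately. To see whether this is an accident of the circle, both networks are extended to oscillators on the unit sphere of $\mathbb R^n$. They are analyzed rigorously for random patterns at loading rate $\alpha=a^2/n^2$, with $a$ fixed, in the limit of many oscillators followed by large $n$. For the standard Hebb rule, the transition occurs at $\alpha=1/(4n^2)$. Below it, every pattern has its own energy well, in which the squared overlap tends to $1-2a$. Above it, the overlaps of all stable equilibria tend to zero. For Cook's rule, the transition occurs at $\alpha=4/(27n^2)$, and the squared overlap of the retrieval state stays above $2/3$ up to that point. In this limit, the standard Hebb rule therefore stores $27/16$ times as many patterns, with a worse retrieval quality.

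## I. Introduction

A network of oscillators can hold a memory in the relative timing of its units. There are two classical ways to write such memories into the synapses. Cook's model [1] uses complex synapses and patterns with arbitrary phases. The standard Hebb rule uses real synapses and patterns with only two phases.

Aonishi [2] compared the two by self-consistent signal-to-noise analysis. He found that the real synapses have the larger capacity, $0.042$ against $0.038$, and the smaller overlap at capacity, $0.69$ against $0.899$. His value is still the one quoted [3]. It comes from a numerical solution of nine non-rigorous equations, which do not show why the simpler rule should win.

Oscillators on higher-dimensional spheres [4] are now also used as artificial neurons [5]. Both rules extend to them, so one can ask whether the advantage survives when the dimension $n$ grows.

In this paper, we prove that it does. On the scale $\alpha\propto n^{-2}$ and for large $n$, the capacities are $1/(4n^2)$ and $4/(27n^2)$. We prove both sides of each threshold, and above the threshold we exclude all stable retrieval equilibria, however shallow. The theorems do not cover $n=2$.

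The closest earlier work is the replica analysis of vector spins with rank-one matrix synapses by Nicoletti, D'Amico and Negri [6]. They obtained the capacity $4/(27n)$, whose constant also occurs in a spherical model [7]. Our threshold for Cook's rule is an analogue of theirs. They mention scalar synapses but give no capacity for them, and this case is our main subject.

Scalar synapses raise a special difficulty. For orthogonal patterns, the memories lie in a degenerate set of equilibria [8], so any barriers in the sense of Newman [9] must be created by the cross-talk itself. The barrier that we establish is smaller than the error in our expansion of the energy, and we obtain it by a direct comparison of states.

## II. Analysis of oscillator networks in $n$ dimensions

Let $s_1,\dots,s_N$ be unit vectors in $\mathbb R^n$ obeying

$$\frac{ds_i}{dt}=P_i\sum_jJ_{ij}s_j,\qquad P_i=I-s_is_i^T,\qquad J_{ij}=\frac1N\sum_{\mu=1}^pR_i^\mu (R_j^\mu)^T. \tag{1}$$

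Let the $\xi_i^\mu$ be independent uniform signs. We consider two learning rules.

- **Rule H:** $R_i^\mu=\xi_i^\mu I$.
- **Rule C:** $R_i^\mu=\xi_i^\mu O_i^\mu$, with independent Haar rotations $O_i^\mu\in SO(n)$.

For $n=2$, these are the models of [2] and [1]. Write $\langle\cdot\rangle$ for the average over the sites $i$. System (1) is the gradient flow of

$$V=-\frac N2\sum_\mu|m^\mu|^2,\qquad m^\mu=\langle (R^\mu)^Ts\rangle\in\mathbb R^n ,$$

and $|m^\mu|$ is the overlap with pattern $\mu$. An equilibrium is called *stable* if the Hessian of $V$ there is positive semidefinite. This includes all local minima.

Fix $a>0$ and $0<\epsilon<1$. The following statements hold for each fixed $n\ge n_0(a,\epsilon)$, with probability tending to one as $N\to\infty$ and $p/N\to\alpha=a^2/n^2$.

**Theorem 1 (rule H).**

(i) *If $a<1/2$, the set $\{V\le V_{\min}+(1-\epsilon)p/2\}$ is a union of $p$ disjoint compact sets, one for each pattern. On the $\mu$th set,*
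$$\big||m^\mu|^2-(1-2a)\big|\le\epsilon,\qquad |m^\nu|^2\le\epsilon\quad(\nu\ne\mu).$$
*Each set contains a local minimum with $V=V_{\min}+o(N)$.*

(ii) *If $a>1/2$, every stable equilibrium has $\max_\mu|m^\mu|^2\le C(a)\,n^{-1/2}\log^2n$.*

Since $V$ decreases along (1), a trajectory that enters one of the sets in (i) never leaves it.

**Theorem 2 (rule C).**

(i) *If $a^2<4/27$, let $q_C\in(2/3,1)$ solve $q^2(1-q)=a^2$. For every $\mu$ there is a local minimum with $\big||m^\mu|^2-q_C\big|\le\epsilon$. Every path from it to a state with $|m^\mu|^2\le1/2$ raises $V$ by at least $c(a)N/n$, where $c(a)>0$.*

(ii) *If $a^2>4/27$, every stable equilibrium has $\max_\mu|m^\mu|^2\le\epsilon$.*

Since $1-q_C\le 9a^2/4<2a$, the retrieval state of rule C has the larger overlap whenever both exist.

Below, $c,C>0$ may depend on $a$ but not on $n$ or $N$. The symbol $o(1)$ refers to $n\to\infty$, and $o_N(1)$ to $N\to\infty$ at fixed $n$. The norm $\|\cdot\|$ is Euclidean or Frobenius. We put

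$$\eta=n^{-3/2}\log^2n,\qquad \bar w=2\sqrt\alpha+2\alpha .$$

For $M=(M_1,\dots,M_p)\in(\mathbb R^n)^p$, define

$$h_i(M)=\sum_\mu R_i^\mu M_\mu,\qquad F(M)=\langle|h(M)|\rangle,\qquad q_\mu=|M_\mu|^2 .$$

Every state satisfies $m(s)\cdot M=\langle s\cdot h(M)\rangle\le F(M)$. Hence

$$\|m(s)\|\le F\big(m(s)/\|m(s)\|\big). \tag{2}$$

Conversely, let $M^*$ be a local maximum of $F$ on the unit sphere, and choose $s_i^*$ along $h_i(M^*)$. Then $M^*$ also locally maximizes $m(s^*)\cdot M$, so $m(s^*)=F(M^*)M^*$. By (2), $s^*$ is a local minimum of $V$. In particular, $V_{\min}=-NF_{\max}^2/2$, where $F_{\max}$ is the maximum on the unit sphere.

Let $\Sigma$ have blocks $\langle(R^\mu)^TR^\nu\rangle$, and let $W=\Sigma-I$. The diagonal blocks of $W$ vanish. For $\|M\|=1$,

$$\Psi(M):=2\big(F(M)-1\big)=M\cdot WM-\big\langle(|h|-1)^2\big\rangle . \tag{3}$$

For rule H, we regard $M$ as a $p\times n$ matrix and $\Sigma,W$ as $p\times p$ matrices. The $\mu$th row of $W$ is written $W_\mu$, and likewise for other matrices.

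## III. Reduced energy

Besides the inequalities of Hoeffding and Bernstein, we use three standard results.

- For rule H, the spectral distribution of $\Sigma$ tends to the Marchenko–Pastur (MP) law, and its extreme eigenvalues tend to $(1\pm\sqrt\alpha)^2$ [10].
- A polynomial of degree $d$ in independent signs or Gaussians satisfies $\|f\|_{L^r}\le(r-1)^{d/2}\|f\|_{L^2}$ for $r\ge2$ (hypercontractivity [11]).
- A convex $L$-Lipschitz function of independent signs deviates from its median by $t$ with probability at most $4e^{-t^2/16L^2}$ (Talagrand [12]).

**Lemma 1.** *Let $c_r$ be the moments of the MP law. For both rules, with probability tending to one, $\|\Sigma\|_{\rm op}\le(1+\sqrt\alpha)^2+o_N(1)$. Moreover, for each fixed $r\ge1$ and uniformly in the indices,*
$$(\Sigma^r)_{\mu\nu}=c_r\delta_{\mu\nu}I+o_N(1),\qquad (J^r)_{ii}=\alpha c_rI+o_N(1).$$

*Proof.* Expand a block as $N^{-r}$ times a sum over walks of length $2r$ in the bipartite graph of sites and patterns. Walks that cancel completely by backtracking contribute $I$ under both rules, and their count gives the MP moments. Let $\Gamma$ be the contribution of the other walks.

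For signs, a pair of walks contributes to $E\Gamma^2$ only if it uses every edge an even number of times. It then has at most $2r-1$ free vertices, because closed walks on a tree have been removed. Thus $E\Gamma^2=O(1/N)$. Hypercontractivity gives $E\Gamma^6=O(N^{-3})$, which suffices for a union bound.

For rule C, each term in the expected trace of a product is the term for signs times a number of modulus at most $n$. Hence $E\,{\rm tr}(\Gamma\Gamma^T)^3=O(N^{-3})$. In the same way, $E\|\Sigma_{\rm C}\|_{\rm op}^l\le np\,E\|\Sigma_{\rm H}\|_{\rm op}^l$. Taking $l=\lceil\log^2N\rceil$ and applying Talagrand's inequality to $\|\Sigma_{\rm H}\|^{1/2}_{\rm op}$ gives the norm bound. ∎

We draw three consequences. First, put $\theta(d)=d+\alpha/d$ for $d\ge\sqrt\alpha$, and $\theta(d)=2\sqrt\alpha$ otherwise. By polynomial approximation, uniformly for bounded $z\ge\bar w$, the blocks of $(z-W)^{-1}$ and of its square tend to $\delta_{\mu\nu}G(z)I$ and $-\delta_{\mu\nu}G'(z)I$. Here $G$ is the Stieltjes transform of the centered MP law, given by

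$$G(\theta(d)+\alpha)=1/(d+\alpha)\qquad(d\ge\sqrt\alpha). \tag{4}$$

Second, let $D$ be diagonal with entries $d_1\ge d_2\ge\dots\ge0$ of sum at most $n$. Then, as in the outlier theory of [13],

$$\lambda_j(W+D)\le\theta(d_j)+2\alpha . \tag{5}$$

For rule C, $D$ has blocks $d_\mu I$ and we use only $j=1$. To prove (5), take $z=\theta(d_j)+2\alpha$. The eigenvalues of $W+D$ above $z$ are equal in number to those of $D^{1/2}(z-W)^{-1}D^{1/2}$ above $1$. This matrix is within $o_N(1)$ of $G(z)D$ in Frobenius norm, and $d_jG(z)\le d_j/(d_j+\alpha)<1$.

Third, choose $r$ with $c_{r+1}/c_r>1+2\sqrt\alpha$. Let $U\in(\mathbb R^n)^p$ be centered Gaussian with covariance proportional to $\Sigma^r$ and $E\|U\|^2=1$. The covariance of $h_i(U)$ is proportional to $(J^{r+1})_{ii}$, so for every $i$,

$$(1+2\sqrt\alpha)I\preceq n\,{\rm Cov}\,h_i(U)\preceq(1+\bar w)I. \tag{6}$$

Next, define the centered *forms*

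$$Q_i(M,U)=h_i(M)\cdot h_i(U)-M\cdot U,\qquad Q(M)=Q(M,M).$$

Expectations of forms are over the patterns at one site, with $M,U$ held fixed. Call a form *small* if $\|M\|,\|U\|\le C$ and $EQ^2\le C/n$. A small form satisfies

$$\|Q\|_{L^r}\le Crn^{-1/2}. \tag{7}$$

For rule H this is hypercontractivity. In that case

$$Q(M)=\xi^TB\xi,\qquad EQ(M)^2=2\|B\|^2,$$

where $B=(MM^T)_{\rm off}$ is the off-diagonal part of $MM^T$.

For rule C, $Q(M)=\sum_{\mu\ne\nu}|M_\mu||M_\nu|\,u_\mu\cdot u_\nu$ with independent uniform unit vectors $u_\mu$. Hence

$$EQ(M)^2=\frac2n\Big(\|M\|^4-\sum_\mu q_\mu^2\Big). \tag{8}$$

By Jensen's inequality, its $L^r$ norm is at most a constant times that obtained by replacing the $u_\mu$ with Gaussians of covariance $I/n$. Hypercontractivity and polarization give (7). Thus all bounded forms are small for rule C.

**Lemma 2.** *With probability tending to one, the following hold.*

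(a) *For all $U$ and all weights $\omega_i\in[0,1]$,*
$$\langle\omega|h(U)|^2\rangle\le C(\langle\omega\rangle+n^{-2})\,\|U\|^2\log n.$$

(b) *Fix a bounded Lipschitz function $f(y)=f'(0)y+O(y^2)$. For all small forms $Q,Q'$,*
$$\langle Q'f(Q)\rangle=f'(0)E[QQ']+O(n^{-3/2}\log n).$$

(c) *For rule H, let $\|M\|\le1$, $\sigma^2=EQ(M)^2\ge n^{-4}$ and $1\le T\le\log n$. Then*
$$\langle\min(Q(M)^2/\sigma^2,T)\rangle\ge1-C/T.$$

*Proof.* (a) It suffices to treat indicators of sets of $l\ge N/n^2$ sites, since general weights are dominated by convex combinations of these. For rule C, take unit vectors $y\in\mathbb R^{nl}$ and $U\in\mathbb R^{np}$. The sum $\sum_i y_i\cdot h_i(U)$ is sub-Gaussian with variance parameter $1/n$. A union bound over $1/4$-nets and over the sets bounds its square by $C(l+p+\log\binom Nl)\le Cl\log n$. For rule H, apply the same argument to the scalar matrix $(\xi_i^\mu)$.

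(b) By (7), $E[Q'f(Q)]=f'(0)E[QQ']+O(n^{-3/2})$. For $r\ge2$,
$$E|Q'f(Q)|^r\le C^rE[|Q'|^rQ^2]\le r!\,C^rn^{-2}n^{-(r-2)/2}.$$
Bernstein's inequality bounds the deviation by $C(n^{-1}\sqrt\ell+n^{-1/2}\ell)$, except with probability $2e^{-N\ell}$. The parameters of $Q,Q'$ have an $n^{-10}$-net of size $\exp(CNn^{-1}\log n)$, so we take $\ell=Cn^{-1}\log n$. Moving to the net replaces $Q$ by $\tilde Q$ with $\langle|Q-\tilde Q|\rangle\le Cn^{-10}$, and likewise for $Q'$. By (a) with $\omega=\min(1,|Q-\tilde Q|)$, the resulting error is $O(n^{-2}\log n)$.

(c) The expectation is at least $1-81/T$ by hypercontractivity. Apply Hoeffding's inequality on an $n^{-10}$-net, for integer $T$. The deviation is $O(T\sqrt{\log n/n})\le1/T$, and the function is Lipschitz in $Q/\sigma$. ∎

In particular, (b) gives, for every small form,

$$\langle\min(Q^2,1)\rangle\le EQ^2+C\eta. \tag{9}$$

Now let $\|M\|=1$ and $\Psi(M)\ge-C/n$. Then $Q=Q(M)=|h|^2-1$ is small. Only rule H needs an argument. By (3), $\langle(|h|-1)^2\rangle\le C/n$. Since $(|h|-1)^2\ge c\min(Q^2,1)$, part (c) with a large constant $T$ gives $EQ^2\le C/n$.

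Whenever $\|M\|=1$ and $Q$ is small, (b) with $f$ vanishing near $0$ shows that the sites with $|Q_i|>1/2$ form a fraction $O(n^{-3/2}\log n)$. By (a), they contribute $O(\eta)$ to $\langle1+|h(U)|^2\rangle$ for any bounded $U$. Applying (b) to the other sites, we obtain

$$\Psi(M)=M\cdot WM-\tfrac14EQ^2+O(\eta), \tag{10}$$

$$\langle L/|h|\rangle=U\cdot WM-\tfrac12E[QL]+O(\eta). \tag{11}$$

In (11), $U\perp M$, the form $L=Q(M,U)$ is small, and all $h_i\neq0$. On the exceptional sites we have used $|L|/|h|\le|h(U)|$.

## IV. Stability of equilibria

At an equilibrium, $h_i(m)=\Lambda_is_i$ for some real $\Lambda_i$. Stability means that

$$\langle\Lambda|t|^2\rangle\ge\|m(t)\|^2\qquad\text{whenever } t_i\perp s_i\text{ for all }i .$$

Perturbing one site gives $\Lambda_i\ge p/N>0$. With $M=m/\|m\|$ and $h=h(M)$, it follows that $s_i=h_i/|h_i|$, $\|m\|=F(M)$ and $\Lambda_i=F|h_i|$. In particular, the left side of (11) equals $m\cdot U=0$.

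We test stability on a Gaussian tangent vector, an idea used for low-rank semidefinite programs in [14]. Take $t_i=P_ih_i(U)/\Lambda_i$ and put $\chi=\langle|Ph(U)|^2/\Lambda\rangle$. Then $\langle\Lambda|t|^2\rangle=m(t)\cdot U=\chi$, so $\chi\le\|U\|^2$. Averaging over the Gaussian $U$ of (6) gives

$$(1-1/n)(1+2\sqrt\alpha)\,\langle1/|h|\rangle\le F. \tag{12}$$

Since $\langle1/|h|\rangle\ge1/F$, we get $F^2\ge1-1/n$. Thus $Q$ is small and $F=1+O(1/n)$.

Use the identity $1/x=2-x+(x-1)^2/x$, and discard its last term on the exceptional sites. By Lemma 2(b),
$$\langle1/|h|\rangle\ge2-F+\tfrac14EQ^2-C\eta.$$
Substituting this and (10) into (12), we obtain, for both rules,

$$\kappa:=M\cdot WM-\tfrac12EQ^2\ge\frac{2a-1}{n}-C\eta . \tag{13}$$

For rule H, let $U$ be $M$ with all rows but the $\mu$th erased, minus $q_\mu M$. Then $U\perp M$ and $L=\xi^\mu(B\xi)_\mu-q_\mu Q$ is small. Equation (11) becomes

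$$q_\mu\kappa=W_\mu\cdot B_\mu-|B_\mu|^2+O(\eta)\le\tfrac14|W_\mu|^2+C\eta\le C\eta .$$

If $a>1/2$, then (13) gives $q_\mu\le Cn\eta$. This proves Theorem 1(ii).

## V. Memory capacity of the standard Hebb rule

Let $a<1/2$ and $c_0=(1-2a)/2$. For rule H, $\|W\|_{\rm op}\le\bar w$. Consider a unit $M$ with $\Psi(M)\ge\Psi_{\max}-\eta$, and put

$$X=MM^T,\qquad S=\{\mu:q_\mu\ge n^{-3/5}\},\qquad k=|S|.$$

We call the patterns in $S$ condensed. We shall show, uniformly in such $M$, that

$$\sum_{\mu\in S}q_\mu=1-2a+o(1),\qquad \Psi_{\max}-\Psi(M)\ge(k-1)\alpha-o(k\alpha). \tag{14}$$

### A. Weight of the condensed patterns

When $Q$ is small, (10) reads $\Psi=\Psi_0+O(\eta)$ with $\Psi_0={\rm tr}\,WB-\frac12\|B\|^2$.

Let $\Pi_0$ project onto the top $n-1$ eigenvectors of $W$, whose eigenvalues exceed $2\sqrt\alpha$. The trial matrix
$$2\sqrt\alpha\,\Pi_0+\big(1-2(n-1)\sqrt\alpha\big)e_1e_1^T$$
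is positive semidefinite, with trace one and rank at most $n$. Its form is small, and it has $\Psi_0\ge2\alpha(n-1)$. Hence our $M$ has small $Q$ and satisfies

$$\Psi_0\ge2\alpha n-C\eta. \tag{15}$$

On the other hand, let $D={\rm diag}(q_\mu)$. Since $X\succeq0$ has rank at most $n$,

$$\Psi_0={\rm tr}(W+D)X-\tfrac12\|X\|^2-\tfrac12\|D\|^2\le\tfrac12\sum_{j\le n}\lambda_j(W+D)_+^2-\tfrac12\|D\|^2 .$$

Use (5) and the inequality $\theta(d)^2-d^2\le4\alpha-\min(d^2,\alpha)$. The right side is at most $2\alpha n-\frac12\sum_\mu\min(q_\mu^2,\alpha)+C\alpha$. With $S_0=\{\mu:q_\mu>\sqrt\alpha\}\supset S$, we conclude that

$$|S_0|\le Cn^2\eta,\qquad \sum_{\mu\notin S_0}q_\mu^2\le C\eta. \tag{16}$$

Let $\tilde B$ be $X$ with the diagonal entries in $S_0$ erased, so that $\|B-\tilde B\|^2\le C\eta$. It has at most $n$ positive and at most $|S_0|$ negative eigenvalues. Denote its eigenpairs by $(\gamma_j,v_j)$, in decreasing order, and put $w_j=v_j^TWv_j$. Then

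$$\Psi_0=\sum_j(\gamma_jw_j-\gamma_j^2/2)+O(\eta).$$

For $j\le n$, we have $\gamma_j\ge0$, and the summand equals $\bar w^2/2-(\gamma_j-\bar w)^2/2-\gamma_j(\bar w-w_j)$. Each of the at most $|S_0|$ other nonzero summands is at most $\bar w^2-\gamma_j^2/4$. Comparison with (15) gives

$$\sum_{j\le n}\big[(\gamma_j-\bar w)^2+\gamma_j(\bar w-w_j)\big]+\sum_{j>n}\gamma_j^2\le C\eta .$$

Let $\Pi$ project onto $v_1,\dots,v_n$. Treating $\gamma_j\ge\bar w/2$ and $\gamma_j<\bar w/2$ separately for the second bound, we find

$$\|B-\bar w\Pi\|^2\le C\eta,\qquad {\rm tr}\,\Pi(\bar w-W)\le Cn\eta. \tag{17}$$

The matrix $\tilde B-\bar w\Pi$ has rank at most $2n$, so ${\rm tr}\,\tilde B=n\bar w+O(\sqrt{n\eta})=2a+o(1)$. Thus $S_0$ carries weight $1-2a+o(1)$. By (16), $S_0\setminus S$ carries weight $o(1)$. This proves the first part of (14), and in particular $k\ge1$.

### B. Removal of the condensed patterns

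By (17), $\|B\|_{\rm op}\le C\sqrt\eta\ll n^{-3/5}$, so $X_{SS}\succeq\frac12n^{-3/5}I$. The rows $M_\mu$, $\mu\in S$, therefore span a $k$-dimensional subspace of $\mathbb R^n$. Project all rows of $M$ onto this subspace and onto its complement. This gives

$$X=Z+Y,\qquad Y=M_\perp M_\perp^T,$$

where $Y$ has rank at most $n-k$ and vanishes on the rows and columns in $S$.

The block of $Z$ outside $S$ is $Z'=X_{S^cS}X_{SS}^{-1}X_{SS^c}\succeq0$, so ${\rm tr}\,Z'\le2n^{3/5}\|X_{SS^c}\|^2$. By (16) and (17), $\sum_{\mu\in S}|B_\mu|^2\le C\eta$. Consequently,

$${\rm tr}\,Z'\le n^{3/5}\|Z_{\rm off}\|^2,\qquad \|Z_{\rm off}\|^2\le C\eta,\qquad \|Y_{\rm off}-\bar w\Pi\|^2\le C\eta. \tag{18}$$

In particular, $Q_Y=Q(M_\perp)$ is small. Put $x={\rm tr}\,Z\ge c_0$, and define

$$\rho_i^2=1+Q_{Y,i}=x+|M_\perp^T\xi_i|^2\ge c_0,\qquad A=\big\langle(\xi\xi^T-I)/\rho\big\rangle .$$

We have $1/\rho-1=f(Q_Y)$, where $f(y)=\max(1+y,c_0)^{-1/2}-1$.

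**Lemma 3.** *With probability tending to one, uniformly in $M$,*
$$\|A\|_{\rm op}\le C\sqrt\eta,\qquad |A_\mu-W_\mu|=o(1/n)\quad(\mu\in S).$$

*Proof.* For a unit vector $v$, apply Lemma 2(b) with $Q'=n^{-1/2}((v\cdot\xi)^2-1)$. This gives $v^TAv=v^T(W-Y_{\rm off})v+O(n^{1/2}\eta)$, and (18) yields the first bound.

For the second, let $W'$ be $W$ with row and column $\mu$ erased. Let $\mathcal P$ project onto its eigenvectors with eigenvalue above $\bar w-n^{-5/4}$. This projection does not depend on $\xi^\mu$, and $\mathcal Pe_\mu=0$. By interlacing and the MP law, ${\rm rank}\,\mathcal P\le Cn^{-1/4}p$ for all $\mu$.

The matrix $W-W'$ has trace norm at most $2\bar w$, so (17) gives ${\rm tr}\,\Pi(I-\mathcal P)\le Cn^{9/4}\eta$. Hence $Y^*=\bar w\,\mathcal P\Pi\mathcal P$ satisfies
$$\|(Y-Y^*)_{\rm off}\|^2\le Cn^{1/4}\eta .$$
Write $Y^*=M^*M^{*T}$, where $\|M^*\|\le2$ and the $n$ columns of $M^*$ lie in the range of $\mathcal P$. Put $\delta=f(Q_Y)$ and $\delta^*=f(Q(M^*))$. Since $Q_Y-Q(M^*)=Q(M_\perp-M^*,M_\perp+M^*)$, (9) gives

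$$\langle\delta^{*2}\rangle\le C/n,\qquad \langle(\delta-\delta^*)^2\rangle\le Cn^{1/4}\eta. \tag{19}$$

Now condition on all patterns other than $\mu$. Take a $1/2$-net of unit vectors $v$ with $v_\mu=0$. Take $n^{-10}$-nets of all $p\times n$ matrices of norm at most $2$ with zero $\mu$th row, and of those with columns in the range of $\mathcal P$. These nets, and the corresponding vectors $v\cdot\xi$, $\delta$ and $\delta^*$, do not depend on $\xi^\mu$.

The pairs $(v,M^*)$ number at most $\exp(CNn^{-5/4}\log n)$, and the triples $(v,M^*,M_\perp)$ at most $\exp(CNn^{-1}\log n)$. By Hoeffding's inequality, except with probability $e^{-p}$, all net points satisfy

$$\langle\xi^\mu(v\cdot\xi)\delta^*\rangle^2\le Cn^{-5/4}\log n\,\langle(v\cdot\xi)^2\delta^{*2}\rangle,$$
$$\langle\xi^\mu(v\cdot\xi)(\delta-\delta^*)\rangle^2\le Cn^{-1}\log n\,\langle(v\cdot\xi)^2(\delta-\delta^*)^2\rangle .$$

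Moving our $M_\perp$ and $M^*$ to the nets changes $\delta$ and $\delta^*$ by $O(n^{-5})$ in root mean square. By (19) and Lemma 2(a), both right sides are then $O(n^{-9/4}\log^4n)$. Finally, $v\cdot(A_\mu-W_\mu)=\langle\xi^\mu(v\cdot\xi)\delta\rangle$, and a union bound over $\mu$ completes the proof. ∎

We compare states by means of the identity

$$2\big(\sqrt{\rho^2+\zeta}-\rho\big)=\frac\zeta\rho-\psi,\qquad \psi=\frac{(\sqrt{\rho^2+\zeta}-\rho)^2}{\rho}. \tag{20}$$

For $\rho^2=1+Q_Y\ge c_0$ and $\zeta\ge-\rho^2$,

$$\psi=\zeta^2\Big[\tfrac14+O\big(\min(1,|Q_Y|+|\zeta|)\big)\Big]. \tag{21}$$

For $M$ itself, $|h|^2=\rho^2+\zeta$ with $\zeta=\xi^TZ_{\rm off}\xi$. Put $b=\|Z_{\rm off}\|$. Lemma 1 gives $|W_\mu|^2=\alpha+o_N(1)$. Treating the rows and columns in $S$ separately from $Z'$, Lemma 3 and (18) give

$$\langle\zeta/\rho\rangle={\rm tr}\,AZ\le(1+o(1))\sqrt{2k\alpha}\,b+o(1)\,b^2 .$$

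By (9), all but a fraction $Cn^{-1/2}$ of the sites have $|Q_Y|\le n^{-1/4}$. Since $\psi$ increases as $\zeta$ moves away from zero, these sites satisfy $\psi\ge(\frac14-o(1))\min(\zeta^2,2b^2\log n)$. If $b\ge n^{-2}$, Lemma 2(c) with $T=\log n$ gives $\langle\psi\rangle\ge(\frac12-o(1))b^2$. If $b<n^{-2}$, we use only $\psi\ge0$. Maximizing over $b$, we obtain

$$2F(M)-2\langle\rho\rangle\le k\alpha+o(k\alpha). \tag{22}$$

### C. Replacement by one condensed pattern

Fix $\mu\in S$. We form a matrix $M'$ from the $n-k$ columns of $M_\perp$, written in a basis of the complementary subspace, and $k$ new columns. The first new column is

$$u_1=\sqrt{x'}\,e_\mu+W_\mu/\sqrt{x'}.$$

The others, $u_2,\dots,u_k$, are independent centered Gaussian vectors in $\mathbb R^p$ with covariance $2\sqrt\alpha\,\Sigma^r/{\rm tr}\,\Sigma^r$, where $r$ is as in (6).

Choose $x'=x-o(1)$ so that $|u_1|^2+2(k-1)\sqrt\alpha=x$. This is possible because $k\sqrt\alpha=o(1)$ by (16). Writing $E_u$ for the Gaussian average, we have $E_u\|M'\|^2=1$. By homogeneity, $F_{\max}\ge E_uF(M')$.

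The fields are $|h(M')|^2=\rho^2+\zeta'+\zeta''$, where

$$\zeta'=2\xi^\mu y+\frac{y^2-|W_\mu|^2}{x'},\qquad y=W_\mu\cdot\xi,\qquad \zeta''=\sum_{j=2}^k\big((u_j\cdot\xi)^2-2\sqrt\alpha\big).$$

We have $\langle y^2\rangle=(1+o(1))\alpha$. We also need $\langle y^8\rangle\le C\alpha^4$ for all $\mu$. To see this, write $y=J'\xi^\mu$, where $J'$ is the Hebb matrix of the other patterns, and condition on $J'$ with $\|J'\|_{\rm op}\le2$. Each row of $J'$ has squared norm at most $2p/N$, so $Ey_i^8\le C\alpha^4$. The function $\langle y^8\rangle^{1/8}$ is convex and $2N^{-1/8}$-Lipschitz in $\xi^\mu$. Talagrand's inequality and a union bound give the claim.

These bounds and Lemma 3 yield

$$\langle\zeta'/\rho\rangle=u_1^TAu_1=(2+o(1))\alpha,\qquad \langle\zeta'^2\rangle=(4+o(1))\alpha,\qquad\langle\zeta'^4\rangle\le C\alpha^2 .$$

By (6), $u_j\cdot\xi_i$ is Gaussian with variance $2\sqrt\alpha\,(1+2\sqrt\alpha+O(\alpha))$. Therefore, at every site,

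$$E_u\zeta''=(4+o(1))(k-1)\alpha,\qquad E_u\zeta''^2=(8+o(1))(k-1)\alpha,\qquad E_u\zeta''^4\le C(k\alpha)^2 .$$

Insert $\zeta=\zeta'+\zeta''$ into (20). By (9), $\langle1/\rho\rangle=1+o(1)$. By (9) and the Cauchy–Schwarz inequality, the error term in (21) averages to $o(k\alpha)$, as does the cross term $\zeta'\zeta''$. Thus

$$\begin{aligned}2F_{\max}-2\langle\rho\rangle&\ge2\alpha+4(k-1)\alpha-\tfrac14\big[4\alpha+8(k-1)\alpha\big]-o(k\alpha)\\&=(2k-1)\alpha-o(k\alpha).\end{aligned}$$

Subtracting (22) proves the second part of (14).

### D. Energy wells

Suppose that $V(s)\le V_{\min}+(1-\epsilon)p/2$, and put $M=m/\|m\|$. By (2) and $F_{\max}=1+O(1/n)$,
$$\|m\|=1+O(1/n),\qquad \Psi_{\max}-\Psi(M)\le(1-\epsilon+o(1))\alpha .$$
Then (14) forces $k=1$ and gives the stated overlaps. The closed conditions $|m^\mu|^2\ge c_0$ therefore divide this set of states into $p$ disjoint compact parts.

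It remains to find a deep minimum in each part. Let
$$F_\mu=\max\{F(M):\|M\|=1,\ q_\mu\ge c_0\}.$$
These variables are identically distributed, and each is a convex $N^{-1/2}$-Lipschitz function of the signs. By Talagrand's inequality, they all lie within $o_N(1)$ of a common median. By (14), their maximum is $F_{\max}$. Hence $F_\mu=F_{\max}-o_N(1)$ for every $\mu$.

Applying (14) again, a maximizer for $F_\mu$ has $q_\mu=1-2a+o(1)>c_0$. It is therefore a local maximum of $F$ on the sphere, and by Sec. II it gives the required local minimum of $V$. This proves Theorem 1(i).

## VI. Memory capacity of Cook's model

For $z>2a$, write $z=d+a^2/d$ with $d>a$, and let $\mathcal G=(z-nW)^{-1}$. By (4), uniformly on compact sets of such $z$,

$$\mathcal G_{\mu\mu}=\frac Id+o(1),\qquad (\mathcal G^2)_{\mu\mu}=\frac I{d^2-a^2}+o(1), \tag{23}$$

and the off-diagonal blocks are $o_N(1)$.

Suppose first that $a^2<4/27$. By (8) and (10),

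$$n\Psi+\tfrac12=nM\cdot WM+\tfrac12\sum_\nu q_\nu^2+o(1).$$

Let $q=q_\mu\ge2/3$, and let $t$ be the total weight of the patterns with $q_\nu\ge1/n$. Apply (5) with $d_\nu=\sqrt{\alpha/(1-t+1/n)}$ on these patterns and $d_\nu=0$ elsewhere. This gives $nM\cdot WM\le2a\sqrt{1-t}+o(1)$. Also, $\sum_\nu q_\nu^2\le q^2+(t-q)^2+1/n$. Thus

$$n\Psi+\tfrac12\le\varphi(t)-q(t-q)+o(1),\qquad \varphi(t)=2a\sqrt{1-t}+t^2/2 .$$

The derivative $\varphi'(t)$ has the sign of $t^2(1-t)-a^2$. On $2/3\le q\le t\le1$, the bound therefore has its unique maximum at $q=t=q_C$.

This value is attained. Take $M\propto\mathcal Ge$, with $d=q_C$ and $e$ a unit vector in block $\mu$. By (23),
$$q_\mu=1-a^2/q_C^2+o(1)=q_C+o(1),\qquad nM\cdot WM=2a^2/q_C+o(1)=2a\sqrt{1-q_C}+o(1).$$

Hence a maximizer of $F$ on $\{q_\mu\ge2/3\}$ has $q_\mu=q_C+o(1)$, and $F$ is lower by $c/n$ on the boundary $q_\mu=2/3$. By Sec. II, it gives a local minimum of $V$. A path to $|m^\mu|^2\le1/2$ must either meet that boundary or reach $\|m\|^2\le3/4$. In either case $V$ rises by at least $cN/n$, which proves Theorem 2(i).

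Now let $a^2>4/27$, and consider a stable equilibrium with $q=q_\mu\ge\epsilon/2$. Let $D$ have blocks $q_\nu I$. Differentiating (8) gives $E[QL]=-2U\cdot DM/n$ for $U\perp M$. Equations (11) and (13) then yield

$$\|(nW+D-\lambda)M\|=o(1),\qquad \lambda:=M\cdot(nW+D)M\ge2a-o(1).$$

Fix a small $\tau>0$ and take $z=\lambda+\tau$, which is bounded. Then

$$\mathcal GDM=(I-\tau\mathcal G)M+o(1),\qquad \|I-\tau\mathcal G\|_{\rm op}\le1. \tag{24}$$

Let $e$ be the unit vector in block $\mu$ along $M_\mu$. Since $\sum_\nu q_\nu|M_\nu|\le1$, the off-diagonal blocks do not contribute to $e\cdot\mathcal GDM$ or $e\cdot\mathcal G^2DM$.

Taking the inner product of (24) with $\mathcal Ge$ and using (23) gives $q^3\le d^2-a^2+o(1)$. In particular, $\|\mathcal Ge\|\le q^{-3/2}+o(1)$. Taking the inner product with $e$ then gives $|q/d-1|\le\tau/q^2+o(1)$. Therefore

$$a^2\le q^2-q^3+C\tau/\epsilon^2+o(1)\le4/27+C\tau/\epsilon^2+o(1),$$

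which is false for small $\tau$ and large $n$. Since $\|m\|=1+O(1/n)$, this proves Theorem 2(ii).

## VII. Conclusion

The phase transitions of two oscillator networks were located rigorously in the limit of large dimension. The standard Hebb rule has the higher threshold, by a factor of $27/16$, and the lower retrieval quality.

The proof also gives a picture of these differences. With real synapses, the overlaps can point in $n-1$ directions orthogonal to the retrieved one. Each such direction absorbs cross-talk of weight about $2\sqrt\alpha$. The squared overlap $1-2n\sqrt\alpha$ thus decreases continuously until nothing is left. Cook's rule has no such separate directions, and its retrieval state disappears abruptly while the overlap is still large.

We add a heuristic observation, which is not proved. Suppose that $\Psi_0$ is treated as exact at finite $n$, with a semicircular spectrum for $W$. A stationary point with one condensed pattern and $n-1$ columns at the spectral edge then satisfies

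$$\alpha^{-1/2}=2(n-1)+\frac{1+(n-1)t^4}{t(1-t^2)},\qquad t=\frac{\sqrt\alpha}{q_\mu}\in(0,1).$$

For $n=2$, the largest load is $(3-2\sqrt2)/4=0.0429$, while $4/(27n^2)=0.0370$. These are close to the values $0.042$ and $0.038$ reported in [2].

The exact capacity on the circle remains open, as do the behavior at the critical points and the size of the basins of attraction.

## References

[1] J. Cook, J. Phys. A **22**, 2057 (1989).

[2] T. Aonishi, *Phase transitions of an oscillator neural network with a standard Hebb learning rule*, arXiv:cond-mat/9808121 (1998).

[3] A. Allibhoy and F. Pasqualetti, arXiv:2610.39703 (2026).

[4] M. A. Lohe, J. Phys. A **42**, 395101 (2009).

[5] T. Miyato, S. Löwe, A. Geiger and M. Welling, arXiv:2410.13821 (2024).

[6] F. Nicoletti, F. D'Amico and M. Negri, J. Phys. A **58**, 505005 (2025).

[7] D. Bollé, Th. M. Nieuwenhuizen, I. Pérez Castillo and T. Verbeiren, J. Phys. A **36**, 10269 (2003).

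[8] R. W. Hölzel and K. Krischer, SIAM J. Appl. Dyn. Syst. **14**, 188 (2015).

[9] C. M. Newman, Neural Networks **1**, 223 (1988).

[10] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967); Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

[11] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chs. 9 and 11.

[12] M. Talagrand, Ann. Probab. **24**, 1 (1996).

[13] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005); F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).

[14] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira, arXiv:1703.08729 (2017).
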